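# The Sharp Detection Boundary for Homogeneity of Two High-Dimensional Linear Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian linear regressions with $p$ covariates are observed on samples of sizes $n_1$ and $n_2$. Charbonnier, Verzelen and Villers proposed a test of their equality and bounded its detection rate in the symmetrized Kullback–Leibler divergence $\mathcal K$. We determine the detection boundary. Suppose that the two coefficient vectors involve $s$ covariates in total and differ in $k$ places. With no condition on the design covariances, the noise levels or the signal-to-noise ratio, the boundary is
$$\sqrt{\mathcal K}=\sqrt{2k\log p\,\Big(\frac1{n_1}+\frac1{n_2}\Big)}+\frac{s\log p}{\sqrt{n_1n_2}}$$
whenever the right-hand side tends to zero. Both constants are exact when $\log s=o(\log p)$. The formula holds up to an explicit factor when $s\le p^\theta$ with $\theta<1/2$. The second term disappears when the two covariances are equal. The test has a non-asymptotic level and does not use $k$ or $s$.

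## 1. Introduction

Two high-dimensional regressions often share most of their coefficients. A test of homogeneity should then pay mainly for the coefficients that differ. This paper measures what it must pay for the shared ones.

We study the two-sample model
$$Y^{(i)}=X^{(i)}\beta_i+\epsilon^{(i)},\qquad i=1,2.$$
The row vector $X^{(i)}\sim\mathcal N(0,\Sigma_i)$ has length $p$ and is independent of $\epsilon^{(i)}\sim\mathcal N(0,\sigma_i^2)$. All parameters are unknown, $\Sigma_i$ is positive definite and $\sigma_i>0$. We observe two independent samples, labelled so that $n_1\le n_2$. The hypotheses are those of Charbonnier, Verzelen and Villers [6]:
$$\mathcal H_0:\ (\beta_1,\sigma_1,\Sigma_1)=(\beta_2,\sigma_2,\Sigma_2),\qquad \mathcal H_1:\ (\beta_1,\sigma_1)\ne(\beta_2,\sigma_2).$$
Put $\Delta=\beta_1-\beta_2$. As in [6], separation is measured by the symmetrized Kullback–Leibler divergence between the two conditional laws of the response:
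$$\mathcal K=\frac12\left[\frac{\sigma_1^2}{\sigma_2^2}+\frac{\sigma_2^2}{\sigma_1^2}-2+\frac{\Delta^\top\Sigma_1\Delta}{\sigma_2^2}+\frac{\Delta^\top\Sigma_2\Delta}{\sigma_1^2}\right].$$
For $1\le k\le s\le p$, let $\Theta(k,s)$ be the set of all parameters with
$$|\operatorname{supp}\Delta|\le k,\qquad|\operatorname{supp}\beta_1\cup\operatorname{supp}\beta_2|\le s.$$

### 1.1 Related work

The main result of [6], Theorem 4.1 there, assumes $s\log p\lesssim n_1$. For fixed error probabilities, it gives detection when
$$\mathcal K\gtrsim\varphi\,\frac{s\log p}{n_1}.\tag{1}$$
Here $\varphi$ is the largest eigenvalue of $\Sigma_2^{1/2}\Sigma_1^{-1}\Sigma_2^{1/2}+\Sigma_1^{1/2}\Sigma_2^{-1}\Sigma_1^{1/2}$. If $\Sigma_1=\Sigma_2=\Sigma$, it also gives detection when
$$\frac{\Delta^\top\Sigma\Delta}{\operatorname{Var}Y^{(1)}\wedge\operatorname{Var}Y^{(2)}}\gtrsim\frac{k\log p}{n_1}.\tag{2}$$
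The authors leave sharp constants as an open problem, even under stronger covariance assumptions. In the one-sample problem, sharp constants are known for independent or weakly correlated covariates [1, 16].

Other two-sample tests rely on sample splitting [20], on coordinatewise bias correction [22], or on estimating a matrix that links the two designs [25]. Gao and Wang [14] allow dense common coefficients and obtain bounds that match up to a constant. They require $p<n_1+n_2$ and a common covariance with bounded sparse eigenvalues. The covariance scans of [7, 8] allow dense coefficients when $p$ exceeds the sample size. They assume a common covariance, and their effective noise level includes the signal, as in (2).

A term $s\log p/n$ is known to limit inference on linear functionals of one sparse regression with unknown design covariance [4]; see also [19]. Xie and Huang [23] recently extended this theory to general loadings. These results assume bounded eigenvalues and do not identify the constant. To our knowledge, neither the boundary in the abstract nor the exact constant of such a nuisance term has been published.

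### 1.2 Contribution

Theorem 4.1 below improves (1) and (2) in four ways.

1. It removes $\varphi$, and it replaces the variance of the response by that of the noise.
2. For arbitrary covariances, it lowers the rate from $s\log p/n_1$ to $k\log p/n_1+(s\log p)^2/(n_1n_2)$.
3. It allows $s\log p\lesssim\sqrt{n_1n_2}$ in general and $s\log p\lesssim n_2$ for equal covariances, provided $k\log p\lesssim n_1$.
4. Its leading constants are optimal when $\log s=o(\log p)$. In this regime it settles the open problem of [6] without any covariance assumption.

The test scans over subsets, following [3, 6]. Its thresholds use weights computed from the pooled data. That such weights can preserve the level is an idea of Läuter [18] and of Westfall, Kropf and Finos [21]. The test also uses a continuous-time version of the progressive mixture estimator [5, 24], analysed by the calculation behind Duncan's formula [12] and stochastic localization [13]. The new step is to couple the weights with the estimator, so that a larger estimation error forces a smaller multiplicity correction.

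Section 2 defines the test and Section 3 controls its level. Section 4 contains the upper and lower bounds. Section 5 discusses limitations, and Section 6 gives the proofs.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_V$ for the orthogonal projection onto $V$, and $\mathbb R^S$ for the vectors of $\mathbb R^p$ supported in $S$. The letter $L$ denotes numerical constants. Set
$$H_0=0,\qquad H_j=j\log(2ep/j),\qquad \pi_S=\tfrac12e^{-H_{|S|}}.$$
Then $H_j$ is increasing on $\{0,\dots,p\}$ and $H_j\ge j$. Since $\binom pj\le(ep/j)^j$, we have $\sum_S\pi_S\le1$.

## 2. Description of the testing strategy

Fix a level $\alpha\in(0,1)$ and an accuracy parameter $\eta\in(0,1/4]$, with $n_2\ge1/\eta$. The test $\psi_\eta$ has three steps. It fits candidate regressions on a small pilot sample, computes low-dimensional statistics on the remaining data, and combines these statistics with data-driven weights.

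### 2.1 Pilot estimators (Step 1)

Set aside $m_0=\lceil\eta n_2\rceil$ observations of the second sample. Let $\mathcal S=\{S:40H_{|S|}\le m_0\}$. For $S\in\mathcal S$, let $b_S\in\mathbb R^S$ be the pilot least squares estimator and $\mathrm{RSS}_S$ its residual sum of squares. Using a criterion of the type studied in [2], define
$$\tilde\sigma^2=\min_{S\in\mathcal S}\frac{\mathrm{RSS}_S}{m_0-20H_{|S|}}.$$
Let $\tilde b$ be the estimator $b_S$ at a minimizer.

The remaining samples have sizes $m_1=n_1$ and $m_2=n_2-m_0$. Put $M=m_1+m_2$ and $m=m_1m_2/M$. Write $\mathbf Z^{(i)}=(\mathbf X^{(i)},\mathbf Y^{(i)})$ for these data and $\mathbf Z=(\mathbf X,\mathbf Y)$ for the stacked $M\times(p+1)$ matrix.

### 2.2 Parametric test statistics (Step 2)

**Scale statistics.** For $S\in\mathcal S$, let $E_S=(\mathbb R^S+\mathbb R\tilde b)\times\mathbb R\subset\mathbb R^{p+1}$ and
$$G_S=\sup_{v\in E_S\setminus\{0\}}\left|\frac{\|\mathbf Z^{(1)}v\|/\sqrt{m_1}}{\|\mathbf Z^{(2)}v\|/\sqrt{m_2}}-1\right|.$$
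Under $\mathcal H_0$ and given the pilot, whitening shows that the law of $G_S$ depends only on $m_1$, $m_2$ and $\dim E_S$. Let $g_S$ be its quantile of order $1-\alpha\pi_S/4$.

**Chow statistics.** Let $\mathcal T=\{T\in\mathcal S:1\le|T|\le m_1/2\}$. For $T\in\mathcal T$, put $V_T=\{\mathbf Xu:u\in\mathbb R^T\}$. Let $W_T$ be the orthogonal complement of $V_T$ in
$$\{(\mathbf X^{(1)}u_1,\mathbf X^{(2)}u_2):u_1,u_2\in\mathbb R^T\}\subset\mathbb R^M.$$
Almost surely, $V_T$ and $W_T$ both have dimension $|T|$. For $y\in\mathbb R^M$, let $q_T(y)$ be the probability that a $\mathrm{Beta}(|T|/2,M/2-|T|)$ variable exceeds
$$\|\Pi_{W_T}y\|^2\big/\|y-\Pi_{V_T}y\|^2,$$
with $q_T(y)=1$ for $y\in V_T$. This is the $p$-value of Chow's test [9] with response $y$ and covariates $T$.

### 2.3 Combining the statistics (Step 3)

Put $f_S=\mathbf Xb_S$. For $t\in[0,1]$ and $z\in\mathbb R^M$, define probability weights on $\mathcal S$ by
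$$w_S(t,z)\ \propto\ \pi_S\exp\left(\frac{\langle z,f_S\rangle-t\|f_S\|^2/2}{\tilde\sigma^2}\right).$$
With $\mathbb E_\xi$ denoting integration over $\xi\sim\mathcal N(0,I_M)$, set
$$\widehat w_S=w_S(1,\mathbf Y),\qquad \widehat f=\int_0^1\mathbb E_\xi\Big[\sum_{S\in\mathcal S}w_S\big(t,\ t\mathbf Y+\tilde\sigma\sqrt{t(1-t)}\,\xi\big)f_S\Big]dt.$$
The test $\psi_\eta$ rejects if one of the following holds for some $S\in\mathcal S$ or $T\in\mathcal T$, or for some pair $(S,T)$ in the last rule:

- **(R1)** $G_S>g_S$;
- **(R2)** $q_T(\mathbf Y-\mathbf X\tilde b)\le\alpha\pi_T/4$;
- **(R3)** $q_T(\mathbf Y-\widehat f)\le\alpha\pi_T/4$;
- **(R4)** $q_T(\widehat f-f_S)\le\alpha\pi_T\widehat w_S/4$.

## 3. Discussion of the procedure and type I error

The weights, the responses and the statistics in (R3) and (R4) come from the same observations. Rotation invariance nevertheless controls the level.

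**Proposition 3.1 (Size of $\psi_\eta$).** Under every distribution in $\mathcal H_0$, sparse or not, $\mathbb P[\psi_\eta=1]\le\alpha$.

The next proposition is the coupling between $\widehat f$ and $\widehat w$.

**Proposition 3.2 (Estimation error and weight).** Fix the pilot, the matrix $\mathbf X$ and a set $S\in\mathcal S$. Put
$$\Psi_S=\frac{1-\eta}2\,\frac{\|\widehat f-f_S\|^2}{\tilde\sigma^2}+\log\frac{\pi_S}{\widehat w_S}.$$
If $\mathbf Y\sim\mathcal N(f_S,\tilde\sigma^2I_M)$, then $\mathbb E\,e^{\eta\Psi_S}\le1$.

**Remark 3.1 (Informal role of the weights).** Let $S$ be the true support and $A=\|\widehat f-f_S\|/\tilde\sigma$. If (R4) does not reject, the estimation error shifts the standardized Chow statistic by at most about $A\sqrt{2\log(1/\widehat w_S)/M}$. Bounding each factor separately would give $2H_s/\sqrt M$. Proposition 3.2 bounds the sum $A^2/2+\log(1/\widehat w_S)$ by about $H_s$, which halves the result.

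## 4. Power and adaptation to sparsity

### 4.1 Power of $\psi_\eta$

Fix $\delta\in(0,1)$ and put $x=\log\{32/(\alpha\delta)\}$. We use the conditions
$$\textbf{A.1}:\quad\frac{H_k+x}{n_1}+\frac{H_s+x}{\sqrt{n_1n_2}}\le c_\eta,\qquad\qquad \textbf{A.2}:\quad\frac{H_k+x}{n_1}+\frac{H_s+x}{n_2}\le c_\eta .$$

**Theorem 4.1 (Power of $\psi_\eta$).** There are a numerical constant $L$ and positive constants $c_\eta,C_\eta$, depending only on $\eta$, such that the following holds for all $k\le s$ and all parameters in $\Theta(k,s)$.

(i) Under **A.1**, $\mathbb P[\psi_\eta=1]\ge1-\delta$ whenever
$$\sqrt{\mathcal K}\ge(1+L\eta)\left[\sqrt{2H_k\Big(\frac1{n_1}+\frac1{n_2}\Big)}+\frac{H_s}{\sqrt{n_1n_2}}\right]+C_\eta\left[\sqrt{\frac{k+x}{n_1}}+\frac{s+x}{\sqrt{n_1n_2}}\right].\tag{3}$$

(ii) Under **A.2**, if $\Sigma_1=\Sigma_2$, the same conclusion holds whenever
$$\sqrt{\mathcal K}\ge(1+L\eta)\sqrt{2H_k\Big(\frac1{n_1}+\frac1{n_2}\Big)}+C_\eta\sqrt{\frac{k+x}{n_1}}.\tag{4}$$

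**Remark 4.1.** Taking $k=s$ in (i) gives (1) without $\varphi$. Part (ii) implies (2), because the left-hand side of (2) is at most $2\mathcal K$.

### 4.2 Minimax lower bounds and the detection boundary

For $0\le\theta<1/2$, put
$$\kappa(\theta)=\sup_{0<\lambda\le1}\left(\frac1{1+\lambda}-\frac\theta\lambda\right)=\begin{cases}(1-\sqrt\theta)^2,&\theta\le1/4,\\ 1/2-\theta,&\theta\ge1/4.\end{cases}$$
This is the classical constant of sparse detection [11]. Note that $\kappa(0)=1$. In this subsection $p\to\infty$, and $n_1,n_2,k,s$ depend on $p$.

**Theorem 4.2 (Minimax lower bounds).** Let $r=r_p>0$ tend to zero. Assume $k\le p^{\theta_1+o(1)}$ with $0\le\theta_1<1/2$.

(i) Assume $s\le p^{\theta_2+o(1)}$ with $0\le\theta_2<1/2$, and $\limsup r/\underline\rho<1$, where
$$\underline\rho=\sqrt{2\kappa(\theta_1)k\log p\,\Big(\frac1{n_1}+\frac1{n_2}\Big)}+\kappa(\theta_2)\frac{s\log p}{\sqrt{n_1n_2}}.$$
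Then every level-$\alpha$ test has power at most $\alpha+o(1)$ at some point of $\Theta(k,s)$ with $\mathcal K\ge r^2$.

(ii) If the second term is deleted from $\underline\rho$, the conclusion holds for every $s\ge k$, at a point with $\Sigma_1=\Sigma_2=I_p$.

Fix $\alpha$ and $\delta$ with $\alpha+\delta<1$. Let $\rho^*$ be the infimum of the numbers $r$ for which some level-$\alpha$ test has power at least $1-\delta$ throughout $\Theta(k,s)\cap\{\mathcal K\ge r^2\}$. Define $\rho^*_=$ in the same way under the constraint $\Sigma_1=\Sigma_2$. Put
$$\rho_==\sqrt{2k\log p\,\Big(\frac1{n_1}+\frac1{n_2}\Big)},\qquad \rho=\rho_=+\frac{s\log p}{\sqrt{n_1n_2}}.$$

**Corollary 4.3 (Detection boundary).**

(a) If $\log s=o(\log p)$ and $\rho\to0$, then $\rho^*/\rho\to1$.

(b) If $s\le p^\theta$ with $\theta<1/2$, then $\rho^*\to0$ if and only if $\rho\to0$. In that case $\kappa(\theta)-o(1)\le\rho^*/\rho\le1+o(1)$.

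(c) If $\log k=o(\log p)$, $\rho_=\to0$ and $s\log p=o(n_2)$, then $\rho^*_=/\rho_=\to1$.

*Proof.* We have $H_j\le(1+o(1))j\log p$ uniformly in $j$. For fixed $\eta$, the terms multiplied by $C_\eta$ in (3) and (4) are $o(\rho)$ and $o(\rho_=)$ respectively. Letting $p\to\infty$ and then $\eta\to0$ gives the upper bounds. Theorem 4.2 gives the lower bounds. Finally, in (b), if $\rho^*\to0$ while $\rho$ stays away from zero along a subsequence, then $r=2\rho^*+1/p$ contradicts Theorem 4.2. ∎

**Remark 4.2.** The condition $\log s=o(\log p)$ in (a) is automatic when $p$ grows faster than every power of $n_2$. For example, take $n_1=n_2=n$, $k=1$, $\log p\sim n^{1/6}$ and $s\sim n^{1/2}$. Bound (1) requires $\mathcal K\gtrsim\varphi n^{-1/3}$, whereas the boundary is $\mathcal K\sim n^{-2/3}$.

## 5. Discussion

**Design hypotheses.** The second term of $\rho$ is present even for well-conditioned designs. If $s\log p=o(n_1)$, both covariances in the proof of Theorem 4.2 converge to $I_p$ in operator norm. An asymptotically small covariance shift under the alternative can thus change the order of the boundary.

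**Constants.** When $s$ is a positive power of $p$, Corollary 4.3(b) gives the rate and bounds the constant, but does not determine it.

**Computation.** Like the test in Theorem 4.1 of [6], $\psi_\eta$ enumerates subsets. We make no claim about polynomial-time tests.

## 6. Proofs

### 6.1 Calibration (Proposition 3.1)

Condition on the pilot. Rule (R1) has probability at most $\sum_S\alpha\pi_S/4\le\alpha/4$.

Each other rule is a union of events $\{q_T(y)\le a\}$, where
$$y(O\mathbf Z)=Oy(\mathbf Z),\qquad a(O\mathbf Z)=a(\mathbf Z)$$
for every orthogonal $M\times M$ matrix $O$. For $\widehat f$, this uses the rotation invariance of $\xi$.

Under $\mathcal H_0$, we may replace the data by $O\mathbf Z$, with $O$ independent and Haar distributed. Condition on $\mathbf Z$ and on the columns of $O\mathbf X$ indexed by $T$. This fixes $a$ and the spaces $V_T,W_T$ of the rotated data. The component of $Oy$ orthogonal to $V_T$ is either zero or uniform on a sphere of $V_T^\perp$. Since $W_T\subset V_T^\perp$, the $p$-value is either one or uniform on $[0,1]$.

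Hence $\mathbb P[q_T(y)\le a]\le\mathbb Ea$. Within each rule, the thresholds sum to at most $\alpha/4$ for every data set. A union bound finishes the proof. ∎

### 6.2 Proof of Proposition 3.2

Rescale so that $\tilde\sigma=1$. Realize $\mathbf Y$ as $y_1$, where $y_t=tf_S+B_t$ and $B$ is a standard Brownian motion in $\mathbb R^M$. Put
$$\Lambda_t=\frac{\pi_S}{w_S(t,y_t)}=\sum_{S'\in\mathcal S}\pi_{S'}\exp\Big(\langle B_t,f_{S'}-f_S\rangle-\frac t2\|f_{S'}-f_S\|^2\Big).$$
Then $\Lambda_0\le1$. By Itô's formula, $d\Lambda_t=\Lambda_t\langle e_t,dB_t\rangle$, where $e_t=\sum_{S'}w_{S'}(t,y_t)f_{S'}-f_S$ is bounded. Therefore
$$\Lambda_1^\eta\exp\Big(\frac{\eta(1-\eta)}2\int_0^1\|e_t\|^2dt\Big)=\Lambda_0^\eta\exp\Big(\eta\int_0^1\langle e_t,dB_t\rangle-\frac{\eta^2}2\int_0^1\|e_t\|^2dt\Big),$$
and this variable has expectation at most one.

Given $\mathbf Y$, the law of $y_t$ is $\mathcal N(t\mathbf Y,t(1-t)I_M)$. Thus $\widehat f-f_S=\mathbb E[\int_0^1e_t\,dt\mid\mathbf Y]$, and so
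$$\|\widehat f-f_S\|^2\le\mathbb E\Big[\int_0^1\|e_t\|^2dt\ \Big|\ \mathbf Y\Big].$$
Since $\Lambda_1=\pi_S/\widehat w_S$ is a function of $\mathbf Y$, the conditional Jensen inequality gives the result. ∎

### 6.3 Proof of Theorem 4.1

Here $C$ and the constants in $\lesssim$ depend only on $\eta$. The test and $\mathcal K$ are invariant under a common rescaling of the responses, so we take $\sigma_2=1$. Choose $T\subset S_*$ with $|T|=k$ and $|S_*|=s$, such that $\Delta\in\mathbb R^T$ and $\beta_1,\beta_2\in\mathbb R^{S_*}$. Write $\Pi=\Pi_{W_T}$.

The sample sizes satisfy
$$m_0\ge\eta M/2,\qquad m_2\ge(1-2\eta)n_2,\qquad m_2\ge M/3,\qquad m_1/3\le m\le m_1\wedge m_2.$$
Define
$$\omega_j=\sqrt{\frac{H_j+x}m},\qquad\nu=\sqrt{\frac{H_s+x}M},\qquad \omega=\begin{cases}\omega_s&\text{in case (i)},\\0&\text{in case (ii)},\end{cases}\qquad R=\omega_k+\omega\nu.$$
By the choice of $c_\eta$, we may assume that $R+\nu$ is smaller than any prescribed constant depending on $\eta$. In particular $S_*\in\mathcal S$ and $T\in\mathcal T$. The number $\omega$ may be large.

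For $v,v'\in\mathbb R^{p+1}$, let $\langle v,v'\rangle_{(i)}$ be the covariance of $(X^{(i)},Y^{(i)})v$ and $(X^{(i)},Y^{(i)})v'$. Write $\|\cdot\|_{(i)}$ for the associated norm, and identify $u\in\mathbb R^p$ with $(u,0)$. Put
$$D(v,v')=\langle v,v'\rangle_{(1)}-\langle v,v'\rangle_{(2)},\qquad d=\|\Delta\|_{(2)}.$$
The errors $\tilde e=\tilde b-\beta_2$ and $e_*=b_{S_*}-\beta_2$ both belong to $F=\mathbb R^{S_*}+\mathbb R\tilde b$.

The proof uses five lemmas, which are proved after the main argument.

**Lemma 6.1 (Pilot).** With probability at least $1-7e^{-x}$,
$$\|\tilde e\|_{(2)}\lesssim\nu,\qquad\|e_*\|_{(2)}\lesssim\sqrt{(s+x)/M}\le\nu,\qquad|\tilde\sigma^2-1|\lesssim\nu^2+\sqrt{x/M}.$$

Fix a pilot with these properties. Probabilities are conditional on it from now on. Suppose that
$$\mathbb P[\psi_\eta=0]>7e^{-x}.\tag{5}$$
We show that (5) contradicts (3) in case (i) and (4) in case (ii). The unconditional type II error is then at most $14e^{-x}\le\delta$. The next four lemmas assume (5).

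**Lemma 6.2 (Comparison of the covariances).**

(a) For $S\in\{\emptyset,T\}$ and $v,v'\in E_S$, we have $|D(v,v')|\lesssim\omega_{|S|}\|v\|_{(2)}\|v'\|_{(2)}$.

(b) For $e\in F$ and $u\in\mathbb R^T$,
$$\big|\|e\|_{(1)}-\|e\|_{(2)}\big|\lesssim\omega\|e\|_{(2)},\qquad|D(e,u)|\lesssim\omega\|e\|_{(2)}\|u\|_{(2)}.$$

**Lemma 6.3 (Reduction to $d$).** We have $d\lesssim R$ and $|\sigma_1^2-1|\lesssim R$. Moreover,
$$\sqrt{\mathcal K}\le d+C\{\omega_0+R(R+\nu)\}.$$

**Lemma 6.4 (Chow statistic).** Let $e\in\{\tilde e,e_*\}$ and $\mathbf r=\mathbf Y-\mathbf X(\beta_2+e)$. With probability at least $1-4e^{-x}$, we have $\|\mathbf r\|\le(1+\eta)\sqrt M$ and
$$d\le\frac{\|\Pi\mathbf r\|}{\sqrt m}+C\left\{R^2+\omega\|e\|_{(2)}+\sqrt{\frac{k+x}m}\right\}.$$

**Lemma 6.5 (Weight of the true model).** In case (i), put $A=\|\widehat f-f_{S_*}\|/\tilde\sigma$. With probability at least $1-3e^{-x}$,
$$\frac{1-\eta}2A^2+\log\frac1{\widehat w_{S_*}}\le H_s+C(mR^2+s+x).$$

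**Case (ii).** Take $e=\tilde e$. By (5), the test accepts at some realization in the event of Lemma 6.4. Put $t_1=H_k+x$. Since (R2) does not reject, $q_T(\mathbf r)>2e^{-t_1}$. Lemma 6.8 then gives
$$\|\Pi\mathbf r\|\le(1+\eta)^2(\sqrt k+\sqrt{2t_1}).$$
Combine this with Lemmas 6.3 and 6.4. For small $c_\eta$ we have $CR(R+\nu)\le\eta R$, and here $R=\omega_k$. Hence
$$\sqrt{\mathcal K}\le(1+L\eta)\sqrt{2H_k/m}+C\sqrt{(k+x)/m}.$$
Since $1/m\le(1+4\eta)(1/n_1+1/n_2)$, this contradicts (4) for suitable $L$ and $C_\eta$.

**Case (i).** Take $e=e_*$, so that $\mathbf r=\mathbf Y-f_{S_*}$. By (5), the test accepts at some realization in the events of both Lemma 6.4 and Lemma 6.5. Put $t_1=H_k+x$ and $t_2=t_1+\log(1/\widehat w_{S_*})$. Since $t_1\le mR^2$,
$$\frac{1-\eta}2A^2+t_2\le \overline H:=H_s+C(mR^2+s+x).\tag{6}$$
The ratio $\overline H/M\lesssim\nu^2+R^2$ is small. We may therefore assume $\tilde\sigma\le1+\eta$ and $\tilde\sigma A\le\eta\sqrt M$, which gives $\|\mathbf Y-\widehat f\|\le(1+2\eta)\sqrt M$.

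Rules (R3) and (R4) do not reject, so $q_T(\mathbf Y-\widehat f)>2e^{-t_1}$ and $q_T(\widehat f-f_{S_*})>2e^{-t_2}$. The triangle inequality and Lemma 6.8 yield
$$\|\Pi\mathbf r\|\le(1+L\eta)(\sqrt k+\sqrt{2t_1})+(1+\eta)(\sqrt k+\sqrt{2t_2})\frac{\tilde\sigma A}{\sqrt M}.$$
By (6) and the arithmetic–geometric mean inequality, $A\sqrt{2t_2}\le\overline H/\sqrt{1-\eta}$. Therefore
$$\frac{\|\Pi\mathbf r\|}{\sqrt m}\le(1+L\eta)\left[\sqrt{\frac{2H_k}m}+\frac{H_s}{\sqrt{mM}}\right]+C\left[\sqrt{\frac{k+x}m}+\frac{s+x}{\sqrt{mM}}+R^2\right].$$
We insert this in Lemmas 6.3 and 6.4. The remaining error terms satisfy
$$C\omega\|e_*\|_{(2)}\le C'\sqrt{\frac{(H_s+x)(s+x)}{mM}}\le\frac{\eta H_s+C''(s+x)}{\sqrt{mM}}$$
and
$$CR(R+\nu)\le\eta R=\eta\sqrt{\frac{H_k+x}m}+\eta\frac{H_s+x}{\sqrt{mM}}.$$
Finally, $1/m\le(1+4\eta)(1/n_1+1/n_2)$ and $mM=m_1m_2\ge(1-2\eta)n_1n_2$. The resulting bound on $\sqrt{\mathcal K}$ contradicts (3) for suitable $L$ and $C_\eta$. ∎

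*Proof of Lemma 6.1.* Let $\mathbf X^0$ and $\boldsymbol\epsilon$ be the pilot design and noise, and put $\bar\sigma^2=\|\boldsymbol\epsilon\|^2/m_0$. Let $F_S=\mathbb R^S+\mathbb R\beta_2$. We may assume $x\le m_0/40$.

Apply Lemma 6.6 with $t=x$ for the first and third statements below, and with $t=H_{|S|}+x$ and a union bound for the second. With probability at least $1-7e^{-x}$:

- $|\bar\sigma^2-1|\lesssim\sqrt{x/M}$, and in particular $1/2\le\bar\sigma^2\le2$;
- for all $S\in\mathcal S$, $\|\Pi_{\mathbf X^0F_S}\boldsymbol\epsilon\|^2\le5(H_{|S|}+x)$, and $\|\mathbf X^0e\|\ge0.4\sqrt{m_0}\|e\|_{(2)}$ for all $e\in F_S$;
- $\|\mathbf X^0e_*\|^2\le2s+3x$, this variable being $\chi^2_s$.

The bound on $e_*$ follows. For $S\in\mathcal S$ and $e=b_S-\beta_2$,
$$\mathrm{RSS}_S\ge\|\boldsymbol\epsilon\|^2+\tfrac12\|\mathbf X^0e\|^2-2\|\Pi_{\mathbf X^0F_S}\boldsymbol\epsilon\|^2\ge\bar\sigma^2(m_0-20H_{|S|})+\tfrac12\|\mathbf X^0e\|^2-10x.$$
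Also $\mathrm{RSS}_{S_*}\le m_0\bar\sigma^2$. Comparing the minimizer with $S_*$ gives
$$\bar\sigma^2+\frac{\|\mathbf X^0\tilde e\|^2}{2m_0}-\frac{20x}{m_0}\le\tilde\sigma^2\le\bar\sigma^2+\frac{80H_s}{m_0}.$$
This proves the bounds on $\tilde e$ and $\tilde\sigma$. ∎

*Proof of Lemma 6.2.* Let $S\in\{\emptyset,T,S_*\}$ and $t=H_{|S|}+x$. We first bound the null quantile $g_S$. Since $\dim E_S\le2t$, Lemma 6.6 shows the following under $\mathcal H_0$, with probability at least $1-4e^{-t}$. For $i=1,2$ and all $v\in E_S$, the relative error of $\|\mathbf Z^{(i)}v\|/\sqrt{m_i}$ as an estimate of the population norm is at most $3\sqrt{t/m_i}$. For $i=2$ this error is at most $1/2$. As $4e^{-t}\le\alpha\pi_S/4$, we obtain $g_S\le12\omega_{|S|}$.

Return to the alternative and fix a nonzero $v\in E_S$. With probability at least $1-4e^{-x}$, both ratios $\|\mathbf Z^{(i)}v\|/(\sqrt{m_i}\|v\|_{(i)})$ lie in $[1-3\omega_0,1+3\omega_0]$. By (5), this event meets $\{G_S\le g_S\}$. Since $\omega_0$ is small and $\omega_0\le\omega_{|S|}$,
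$$\big|\|v\|_{(1)}-\|v\|_{(2)}\big|\le36\,\omega_{|S|}\|v\|_{(2)}.\tag{7}$$
This is a deterministic statement, so it holds for every $v\in E_S$.

If $\omega_{|S|}\le1$, then (7) gives $|D(v,v)|\lesssim\omega_{|S|}\|v\|_{(2)}^2$. The same bound holds for the operator norm of the symmetric form $D$ on $E_S$. This proves (a).

In case (ii), the left-hand sides in (b) vanish. In case (i), the first bound is (7). If $\omega_s\le1$, the second follows from the operator norm bound. If $\omega_s>1$, it follows from Cauchy–Schwarz, because $\|u\|_{(1)}\le2\|u\|_{(2)}$ and $\|e\|_{(1)}\le37\omega_s\|e\|_{(2)}$. ∎

*Proof of Lemma 6.3.* Let $v=(-\tilde b,1)\in E_\emptyset$. Then
$$\|v\|_{(1)}^2=\sigma_1^2+\|\Delta-\tilde e\|_{(1)}^2,\qquad\|v\|_{(2)}^2=1+\|\tilde e\|_{(2)}^2\le2.$$
Moreover $\langle v,\Delta\rangle_{(1)}=\langle\Delta-\tilde e,\Delta\rangle_{(1)}$ and $\langle v,\Delta\rangle_{(2)}=-\langle\tilde e,\Delta\rangle_{(2)}$. By Lemma 6.2,
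$$d^2/2\le\|\Delta\|_{(1)}^2=D(v,\Delta)+D(\tilde e,\Delta)\lesssim(\omega_k+\omega\nu)d.$$
Hence $d\lesssim R$. With Lemma 6.2(b), this gives $\big|\|\Delta-\tilde e\|_{(1)}-\|\tilde e\|_{(2)}\big|\lesssim R$. Consequently
$$|\sigma_1^2-1|=\big|D(v,v)+\|\tilde e\|_{(2)}^2-\|\Delta-\tilde e\|_{(1)}^2\big|\lesssim\omega_0+R(R+\nu)\lesssim R.$$
Finally,
$$2\mathcal K=\frac{(\sigma_1^2-1)^2}{\sigma_1^2}+\|\Delta\|_{(1)}^2+\frac{d^2}{\sigma_1^2}\le2(\sigma_1^2-1)^2+2(1+CR)d^2.$$
Taking square roots gives the last claim. ∎

*Proof of Lemma 6.4.* The entries of $\mathbf r$ are independent centered Gaussian variables. Their variances are $\sigma_1^2+\|\Delta-e\|_{(1)}^2$ or $1+\|e\|_{(2)}^2$, and both are at most $1+C(R+\nu)$. By Lemma 6.6, $\|\mathbf r\|\le(1+\eta)\sqrt M$ with probability at least $1-e^{-x}$.

Let $h_1$ be the projection of $\Delta-e$ onto $\mathbb R^T$ for $\langle\cdot,\cdot\rangle_{(1)}$. Let $h_2$ be the projection of $-e$ onto $\mathbb R^T$ for $\langle\cdot,\cdot\rangle_{(2)}$. For $u=h_1-h_2-\Delta$, the orthogonality relations give
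$$\|u\|_{(1)}^2=-\langle e+h_2,u\rangle_{(1)}=-D(e+h_2,u).$$
We have $e+h_2\in F$ and $\|e+h_2\|_{(2)}\le\|e\|_{(2)}$. Lemma 6.2 therefore yields
$$\|h_1-h_2-\Delta\|_{(2)}\lesssim\omega\|e\|_{(2)}.\tag{8}$$

Write $\mathbf r=\mathbf h+\boldsymbol\zeta$, where $\mathbf h=(\mathbf X^{(1)}h_1,\mathbf X^{(2)}h_2)$. By Gaussianity, $\boldsymbol\zeta$ is independent of the columns indexed by $T$, and hence of $\Pi$. Its entries are independent centered Gaussian variables of variance at most $4$. Thus $\|\Pi\boldsymbol\zeta\|\le2(\sqrt k+\sqrt{2x})$ with probability at least $1-e^{-x}$.

By Lemmas 6.6 and 6.2(a), with probability at least $1-2e^{-x}$,
$$\|\mathbf X^{(i)}h\|\ge(1-C\omega_k)\sqrt{m_i}\|h\|_{(2)}\qquad\text{for all }h\in\mathbb R^T,\ i=1,2.$$
Since $\mathbf h\in V_T\oplus W_T$, the norm $\|\Pi\mathbf h\|$ is the distance from $\mathbf h$ to $V_T$. Hence
$$\|\Pi\mathbf h\|^2=\min_{h\in\mathbb R^T}\sum_{i=1}^2\|\mathbf X^{(i)}(h_i-h)\|^2\ge(1-C\omega_k)^2\,m\,\|h_1-h_2\|_{(2)}^2.$$
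Combine this with (8), the bound on $\Pi\boldsymbol\zeta$, and $\omega_kd\lesssim R^2$. ∎

*Proof of Lemma 6.5.* Let $\mu=\mathbb E[\mathbf Y\mid\mathbf X]$. With probability at least $1-2e^{-x}$,
$$\|\mu-f_{S_*}\|^2\le4m_1\|\Delta-e_*\|_{(1)}^2+4m_2\|e_*\|_{(2)}^2\lesssim mR^2+s+x.$$
Here we used $\|\Delta-e_*\|_{(1)}\lesssim R+\|e_*\|_{(2)}$. Fix such an $\mathbf X$.

Let $P$ be the conditional law of $\mathbf Y$, and let $Q=\mathcal N(f_{S_*},\tilde\sigma^2I_M)$. Both ratios $\sigma_i^2/\tilde\sigma^2$ lie in $[1/2,3/2]$. Lemma 6.7 gives $\mathbb E_Q(dP/dQ)^2\le e^{\Xi}$, where
$$\Xi=\sum_{i=1}^2m_i\Big(\frac{\sigma_i^2}{\tilde\sigma^2}-1\Big)^2+\frac{2\|\mu-f_{S_*}\|^2}{\tilde\sigma^2}\lesssim mR^2+M\nu^4+s+x.$$
In case (i), $M\nu^4=m(\omega\nu)^2\le mR^2$.

Let $\mathcal A=\{\eta\Psi_{S_*}>\Xi+2x\}$. Proposition 3.2 gives $Q(\mathcal A)\le e^{-\Xi-2x}$. By Cauchy–Schwarz, $P(\mathcal A)\le e^{-x}$. Since $\log(1/\pi_{S_*})=H_s+\log2$, the claim holds outside $\mathcal A$. ∎

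### 6.4 Proof of Theorem 4.2

The construction pairs a sparse coefficient vector with a sparse perturbation of the covariance, as in [4, 19]. We balance their sizes and add a direct change of the coefficients. Notation is local to this subsection.

**Choice of amplitudes.** Put $N=n_1+n_2$, $n=n_1n_2/N$, $c_1=n/n_1$, $c_2=-n/n_2$ and $s'=s-k$. Then $c_1-c_2=1$ and $n_1c_1^2+n_2c_2^2=n$.

Choose constants $0<\kappa_j<\kappa(\theta_j)$ such that $\limsup r/\underline\rho<1$ still holds with $\kappa_j$ in place of $\kappa(\theta_j)$. For $t\in[0,1]$, set
$$a=t\sqrt{\frac{2\kappa_1k\log p}n},\qquad b=t\sqrt{\frac{\kappa_2s'\log p}N},\qquad\gamma=t\sqrt{\frac{\kappa_2s'\log p}n}.$$
At $t=1$ we have $a+b\gamma\ge r$ for large $p$. Indeed, this is clear if $a\ge r$. Otherwise, replacing $s$ by $s'$ loses only $\kappa_2k\log p/\sqrt{nN}=O(a^2)=o(r)$.

Choose $t$ so that $a+b\gamma=r$. Then $a\to0$ and $b^2\le b\gamma\to0$. When $s'>0$, we also have $\gamma^2/s'=O(a^2)\to0$. Put $a_i=c_ia$ and $\gamma_i=-c_i\gamma$. Let $b_i\in[0,1]$ solve
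$$\sqrt{1-a_i^2}\ \frac{b_i}{1+b_i^2}=b.$$
This solution exists for large $p$, and $b_i=b(1+o(1))$.

**The alternatives.** Take disjoint blocks of covariates: $k$ blocks of type 1, each of size $\lfloor p/(2k)\rfloor$, followed by $s'$ blocks of type 2, each of size $\lfloor p/(2s)\rfloor$. Draw an index $j_l$ uniformly and independently in each block $l$. Let $u$ and $v$ be the unit vectors with equal positive entries on the selected indices of type 1 and type 2 respectively. Set $v=0$ if $s'=0$.

Generate each observation of sample $i$ from independent variables $\xi\sim\mathcal N(0,I_p)$ and $\epsilon\sim\mathcal N(0,1)$ by
$$U=\xi u,\qquad Y=a_iU+\sqrt{1-a_i^2}\,\epsilon,\qquad X=\xi+(b_i\epsilon+\gamma_iU)v^\top.$$
Then $\Sigma_i$ is positive definite, $Xu=U$, and
$$\mathbb E[\epsilon\mid X]=\frac{b_i}{1+b_i^2}(Xv-\gamma_iXu).$$
Consequently
$$\beta_i=(a_i-b\gamma_i)u+bv=c_iru+bv,\qquad\Delta=ru.$$
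These parameters belong to $\Theta(k,s)$. Since $u^\top\Sigma_iu=1$ and $\sigma_i^2\le\operatorname{Var}Y=1$, they satisfy $\mathcal K\ge r^2$.

**Indistinguishability.** Let $\bar P$ be the law of the data averaged over the indices. Let $P_0\in\mathcal H_0$ be the law under which all entries are independent standard Gaussian variables. By Pinsker's inequality, it suffices to prove $\mathrm{KL}(\bar P\|P_0)\to0$.

Reveal the responses first, and then the blocks in order. The responses and the unused columns contribute zero to the divergence. By the chain rule and convexity,
$$\mathrm{KL}(\bar P\|P_0)\le\sum_{l=1}^s\mathbb E\,\mathrm{KL}(P_l\|P_{0,l}).$$
Here $P_l$ is the law of block $l$ given the responses, the earlier blocks and the earlier indices, and $P_{0,l}$ is standard Gaussian.

The index $j_l$ is independent of this past. Given the past and $j_l$, all entries of the block are independent, and they are standard Gaussian outside column $j_l$. In a row of sample $i$, the selected entry has law $\mathcal N(cG,\tau)$, as follows.

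- *Type 1.* The variable $G$ is the standardized residual $Y-a_ik^{-1/2}\sum_{l'<l}X_{j_{l'}}$. Here $c^2=a_i^2/\{k-(l-1)a_i^2\}$ and $\tau=1-c^2$.
- *Type 2.* The past determines $U$ and $\epsilon$, and $cG=(b_i\epsilon+\gamma_iU)/\sqrt{s'}$. Here $c^2=(b_i^2+\gamma_i^2)/s'$ and $\tau=1$.

In both cases the variables $G$ are determined by the past, and they are independent standard Gaussian across rows. Also $c\to0$ uniformly. For a block of type $j$,
$$\sum_{\text{rows}}c^2\le(2\kappa_j+o(1))\log p.\tag{9}$$

For a block of size $J$, the density of $P_l$ with respect to $P_{0,l}$ is $\bar\ell=J^{-1}\sum_{h=1}^J\ell_h$. Given the past, the $\ell_h$ are i.i.d. with mean one under $P_{0,l}$. We use a soft-covering argument as in Hayashi [15]. For $0<\lambda\le1$, symmetry and Jensen's inequality give
$$\mathbb E_0\bar\ell^{1+\lambda}=\mathbb E_0[\ell_1\bar\ell^{\lambda}]\le\mathbb E_0[\ell_1(1+\ell_1/J)^\lambda]\le1+J^{-\lambda}\mathbb E_0\ell_1^{1+\lambda}.$$
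Since $\log z\le(z^\lambda-1)/\lambda$, it follows that
$$\mathrm{KL}(P_l\|P_{0,l})\le\lambda^{-1}J^{-\lambda}\mathbb E_0\ell_1^{1+\lambda}.$$
Average over the past. By Lemma 6.7 and integration over $G$, the last moment is a product over rows of
$$\tau^{-\lambda/2}\{1+\lambda(1-\tau)-\lambda(1+\lambda)c^2\}^{-1/2}=\exp\Big\{\frac{\lambda(1+\lambda)}2c^2(1+o(1))\Big\}.$$
By (9), all the blocks of type $j$ together contribute at most
$$\lambda^{-1}p^{\,\theta_j-\lambda(1-\theta_j)+\lambda(1+\lambda)\kappa_j+o(1)}.$$
Since $\kappa_j<\kappa(\theta_j)$, some fixed $\lambda$, depending on $j$, makes the limiting exponent negative. This proves (i).

For (ii), use the construction with $s=k$. Then $v=0$ and $\Sigma_1=\Sigma_2=I_p$, and $\Theta(k,k)$ is contained in $\Theta(k,s)$ for every $s\ge k$. ∎

### 6.5 Technical lemmas

**Lemma 6.6** ([17, Lemma 1] and [10, Theorem II.13]). Let $t>0$, and let $\Gamma$ be an $n\times d$ matrix of independent standard Gaussian variables. Each of the following four inequalities fails with probability at most $e^{-t}$:
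$$\chi_d^2\le d+2\sqrt{dt}+2t,\qquad\chi^2_d\ge d-2\sqrt{dt},$$
$$\sup_{\|v\|=1}\|\Gamma v\|\le\sqrt n+\sqrt d+\sqrt{2t},\qquad\inf_{\|v\|=1}\|\Gamma v\|\ge\sqrt n-\sqrt d-\sqrt{2t}.$$
The first upper bound is at most $\min\{2d+3t,(\sqrt d+\sqrt{2t})^2\}$.

**Lemma 6.7.** Let $\ell$ be the density of $\mathcal N(\mu,\tau)$ with respect to $\mathcal N(0,1)$, and let $\mathbb E_0$ be the expectation under the latter. If $\lambda>0$ and $\tau_\lambda=1+\lambda(1-\tau)>0$, then
$$\mathbb E_0\ell^{1+\lambda}=\tau^{-\lambda/2}\tau_\lambda^{-1/2}\exp\{\lambda(1+\lambda)\mu^2/(2\tau_\lambda)\}.$$
In particular, $\mathbb E_0\ell^2\le\exp\{(\tau-1)^2+2\mu^2\}$ when $|\tau-1|\le1/2$.

*Proof.* Complete the square in the Gaussian integral. For $\lambda=1$, use $\tau\tau_1=1-(\tau-1)^2$ and $-\frac12\log(1-z)\le z$ on $[0,1/4]$. ∎

**Lemma 6.8.** Suppose that $(|T|+t)/M$ is sufficiently small in terms of $\eta$. If $q_T(y)>2e^{-t}$, then
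$$\|\Pi_{W_T}y\|\le(1+\eta)\big(\sqrt{|T|}+\sqrt{2t}\big)\|y\|/\sqrt M.$$

*Proof.* The Beta variable in the definition of $q_T$ is the ratio of a $\chi^2_{|T|}$ variable to a dependent $\chi^2_{M-|T|}$ variable. By Lemma 6.6, with probability at least $1-2e^{-t}$, the numerator is at most $(\sqrt{|T|}+\sqrt{2t})^2$ and the denominator is at least $M/(1+\eta)^2$. It remains to use $\|y-\Pi_{V_T}y\|\le\|y\|$. ∎

## References

1. E. Arias-Castro, E. Candès and Y. Plan. Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.* 39, 2011.
2. Y. Baraud, C. Giraud and S. Huet. Gaussian model selection with an unknown variance. *Ann. Statist.* 37, 2009.
3. Y. Baraud, S. Huet and B. Laurent. Adaptive tests of linear hypotheses by model selection. *Ann. Statist.* 31, 2003.
4. T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45, 2017.
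5. O. Catoni. *Statistical Learning Theory and Stochastic Optimization.* Springer, 2004.
6. C. Charbonnier, N. Verzelen and F. Villers. A global homogeneity test for high-dimensional linear regression. *Electron. J. Stat.* 9, 2015. arXiv:1308.3568.
7. H. Cho, T. Kley and H. Li. Detection and inference of changes in high-dimensional linear regression with non-sparse structures. arXiv:2402.06915.
8. H. Cho and H. Li. Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.
9. G. C. Chow. Tests of equality between sets of coefficients in two linear regressions. *Econometrica* 28, 1960.
10. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
11. D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 2004.
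12. T. E. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.* 19, 1970.
13. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.
14. F. Gao and T. Wang. Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. *Ann. Statist.* 50, 2022.
15. M. Hayashi. Exponential decreasing rate of leaked information in universal random privacy amplification. *IEEE Trans. Inform. Theory* 57, 2011.
16. Yu. Ingster, A. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.* 4, 2010.
17. B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.
18. J. Läuter. Exact t and F tests for analyzing studies with multiple endpoints. *Biometrics* 52, 1996.
19. Z. Ren, T. Sun, C.-H. Zhang and H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43, 2015.
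20. N. Städler and S. Mukherjee. Two-sample testing in high-dimensional models. arXiv:1210.4584.
21. P. Westfall, S. Kropf and L. Finos. Weighted FWE-controlling methods in high-dimensional situations. *IMS Lecture Notes Monogr. Ser.* 47, 2004.
22. Y. Xia, T. Cai and T. T. Cai. Two-sample tests for high-dimensional linear regression with an application to detecting interactions. *Statist. Sinica* 28, 2018.
23. J. Xie and D. Huang. Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
24. Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.
25. Y. Zhu and J. Bradic. Two-sample testing in non-sparse high-dimensional linear models. arXiv:1610.04580.
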